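\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cchoice}{c_{\mathrm{choice}}}
\newcommand{\cunify}{c_{\mathrm{unify}}}
\newcommand{\s}[1]{\textsf{#1}}
\newcommand{\pr}{\mathit{part}}
\newcommand{\com}{\mathit{com}}
\newcommand{\build}{\mathit{build}}

\title{A simpler algorithm for optimal factoring automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factoring automata let a logic program share unification steps among
consecutive rule heads. They are trie-like trees that store $n$ strings of
length~$m$ in a prescribed order, with each path free to choose the order in
which it reads the positions. Erlebach and Papadopoulos [arXiv:2404.02354,
2024] proved that a smallest factoring automaton can be constructed in
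$O(n^2m)$ time and $O(nm+n^2)$ space. We give a short, self-contained proof of
their theorem in which a table of prefix sums replaces their incremental
bookkeeping. Changing one loop bound then reduces the time to
$O(nm\min\{n,m\})$ and the space to $O(nm)$.
\end{abstract}

\section{Introduction}
A Prolog system tries to unify a goal with the rule heads of a program one
after another, and it repeats work whenever neighboring heads resemble each
other. \emph{Unification factoring} saves this work by compiling the heads into
a tree. Dawson et al.~\cite{dawson} reduced the choice of a best tree to the
following problem on strings, which we state in the form used by Erlebach and
Papadopoulos~\cite{ep}.

Let $S_1,\ldots,S_n$ be strings of length $m\ge 1$. A \emph{factoring
automaton} (FA) for $(S_1,\ldots,S_n)$ is an ordered rooted tree with $n$
leaves in which every non-leaf node \emph{tests} a position in
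$\{1,\ldots,m\}$ and every edge carries a character, subject to three
conditions. First, each root-to-leaf path tests every position exactly once.
Second, on the path to the $i$-th leaf, the edge below the node that tests $k$
carries $S_i[k]$, the $k$-th character of~$S_i$. Third, the edges from a node
to two consecutive children carry different characters. Figure~\ref{fig:ex}
contains an example. The \emph{optimal factoring automaton} (OFA) problem asks
for an FA whose \emph{size}, or number of edges, is as small as possible.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.8cm,y=-0.8cm]
  \fill[black!12] (1.5,0.45) rectangle (5.5,3.55);
  \foreach \row in {1,2,3} {\node at (-0.3,\row) {$k=\row$};}
  \foreach \idx/\ca/\cb/\cc in
    {1/a/a/a,2/a/a/b,3/b/a/b,4/b/b/b,5/a/b/b,6/a/b/a}{
    \node at (\idx,0) {$S_{\idx}$};
    \node at (\idx,1) {\s{\ca}};
    \node at (\idx,2) {\s{\cb}};
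    \node at (\idx,3) {\s{\cc}};}
  \foreach \row/\lo/\hi in {1/1/2,1/3/4,1/5/6,2/1/3,2/4/6,3/1/1,3/2/5,3/6/6}{
    \draw[rounded corners] (\lo-0.4,\row-0.35) rectangle (\hi+0.4,\row+0.35);}
\end{tikzpicture}\qquad
\begin{tikzpicture}[x=1.1cm,y=-1cm,test/.style={draw,circle,inner sep=2pt}]
  \node[test] (r) at (1.5,0) {$3$};
  \node[test] (u) at (1.5,1) {$2$};
  \node[test] (v) at (0.5,2) {$1$};
  \node[test] (w) at (2.5,2) {$1$};
  \node[draw] (s2) at (0,3) {$S_2$};
  \node[draw] (s3) at (1,3) {$S_3$};
  \node[draw] (s4) at (2,3) {$S_4$};
  \node[draw] (s5) at (3,3) {$S_5$};
  \draw (r) -- node[right] {\s{b}} (u);
  \draw (u) -- node[above left] {\s{a}} (v);
  \draw (u) -- node[above right] {\s{b}} (w);
  \draw (v) -- node[left] {\s{a}} (s2);
  \draw (v) -- node[right] {\s{b}} (s3);
  \draw (w) -- node[left] {\s{b}} (s4);
  \draw (w) -- node[right] {\s{a}} (s5);
\end{tikzpicture}
\caption{Left: six strings, written as columns, with the blocks of each
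position boxed. In every row, the shaded interval $[2,5]$ can cut through only
the first and the last block that it meets. Right: an optimal FA for
$(S_2,\ldots,S_5)$.}
\label{fig:ex}
\end{figure}

Dawson et al.~\cite{dawson} solved the OFA problem in $O(n^2m(n+m))$ time by
dynamic programming over intervals of strings; see also Skiena's
textbook~\cite{skiena}. For every interval and position, their recurrence sums
over the \emph{runs} of equal characters in that position. Erlebach and
Papadopoulos~\cite[Theorem~1]{ep} achieved $O(n^2m)$ time and $O(nm+n^2)$ space
by obtaining each sum in constant time. As an interval grows, they maintain a
running sum, a run count and a pointer for every position. There are three
update rules, two applied before the value of the interval is computed and one
after. For the recurrence itself they rely on a structural property of optimal
automata from~\cite{dawson}.

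In this paper, we derive their theorem from one observation: \emph{apart from
the first and the last, the runs of an interval are runs of the whole input}.
Each sum therefore consists of two end terms and a difference of two prefix
sums. Nothing has to be maintained as an interval grows, so the update rules
and their invariants disappear, and every table entry is written once. We also
prove the recurrence directly, by counting edges, so that no earlier result is
assumed. The same observation shows that only $O(nm)$ intervals are needed.
This gives $O(nm\min\{n,m\})$ time and $O(nm)$ space, bounds that to our
knowledge are new. For fixed~$m$, the time drops from quadratic to linear.

The recurrence is due to Dawson et al. From Erlebach and Papadopoulos we take
the aim of constant time per sum and the step of moving the number of common
positions out of the sum~\cite[Equation~(3)]{ep}. We recover the automaton from
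the table essentially as they do. Prefix sums, and skipping the unused entries
of a dynamic program, are standard techniques.

Both earlier papers also treat a weighted version of the problem, with
non-negative costs on edges and branching nodes, and our bounds hold for that
version too.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:rec} proves
the recurrence. The proof of the theorem of Erlebach and Papadopoulos is
completed in Section~\ref{sec:main}. Sections~\ref{sec:suffix}
and~\ref{sec:weighted} add the improved bounds and the weights, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}
An \emph{interval} is a set $I=[i,j]=\{i,\ldots,j\}$ with $1\le i\le j\le n$,
and an FA for $I$ means an FA for $(S_i,\ldots,S_j)$. A \emph{$k$-run} of $I$
is a maximal subinterval of $I$ whose strings agree in position~$k$. We write
$\pr(I,k)$ for the partition of $I$ into its $k$-runs, $\com(I)$ for the set of
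positions in which all strings of $I$ agree, and $c(I)$ for $|\com(I)|$. The
$k$-runs of $[1,n]$ are called \emph{$k$-blocks}, or just \emph{blocks}.

In an FA, the paths to two consecutive leaves separate along two consecutive
edges, which carry different characters. Hence no FA exists if $S_i=S_{i+1}$
for some~$i$. We check for this in $O(nm)$ time and assume from now on that
consecutive strings differ. Then $c(I)<m$ whenever $|I|\ge 2$.

As usual, space is measured in words, and character comparisons and arithmetic
operations take constant time.

\section{The recurrence by Dawson et al.}
\label{sec:rec}
Define $f(I)=m$ for $|I|=1$, and
\begin{equation}
f(I)=c(I)+\min_{k\notin\com(I)}\ \sum_{J\in\pr(I,k)}\bigl(f(J)-c(I)\bigr)
\label{eq:rec}
\end{equation}
for $|I|\ge 2$. Let $k^*(I)$ be a position that attains the minimum. This is
the recurrence of~\cite{dawson}, written for the quantity that
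is $|\com(i,j)|+D(i,j)$ in the notation of~\cite{ep}.

\begin{lemma}
\label{lem:rec}
The minimum size of an FA for $I$ is $f(I)$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} We use induction on $|I|$. An FA for one string has $m$
edges, so let $T$ be an FA for $I$ with $|I|\ge 2$. Let $v$ be its topmost node
with at least two children, $d$ the depth of~$v$, and $k$ the position tested
by~$v$. The $d$ positions tested above $v$ lie in $\com(I)$, so $d\le c(I)$.
Since consecutive edges below $v$ carry different characters, the children of
$v$ divide the leaves into the $k$-runs of~$I$; in particular,
$k\notin\com(I)$. The paths from the root to the leaves of a run $J$ form an FA
$T_J$ for~$J$. By induction, $T_J$ has at least $f(J)-d$ edges below~$v$. So
the size of $T$ is at least
\[
d+\sum_{J\in\pr(I,k)}\bigl(f(J)-d\bigr).
\]
This expression decreases in~$d$, and at $d=c(I)$ it is at least $f(I)$.

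\emph{Upper bound.} For a set $A\subseteq\com(I)$ of positions already tested,
define a tree $\build(I,A)$ as follows. It begins with a path of $c(I)-|A|$
edges that tests the positions in $\com(I)\setminus A$ and carries the common
characters. If $|I|\ge2$, the last node of the path tests $k=k^*(I)$. To this
node we attach, from left to right, the trees $\build(J,\com(I)\cup\{k\})$ for
$J\in\pr(I,k)$, each by an edge carrying the character of $J$ in position~$k$.
These trees are defined because $\com(I)\cup\{k\}\subseteq\com(J)$.

By induction on $|I|$, the tree $\build(I,A)$ is an FA for $I$ on the positions
outside~$A$ and has $f(I)-|A|$ edges. Indeed, the number of edges is $m-|A|$ if
$|I|=1$, and otherwise it is
\[
c(I)-|A|+\sum_{J\in\pr(I,k)}\bigl(1+f(J)-(c(I)+1)\bigr)=f(I)-|A|.
\]
Thus $\build(I,\emptyset)$ is an FA for $I$ of size $f(I)$.
\end{proof}

\section{A simpler algorithm for optimal factoring automata}
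\label{sec:algo}

\subsection{Algorithm for the OFA problem}
\label{sec:main}
Number the $k$-blocks $B_{k,1},B_{k,2},\ldots$ from left to right, and let
$b(k,i)$ be the number of the one that contains~$i$. One scan per position
finds these numbers and the endpoints of all blocks, in $O(nm)$ time in total.
Define the prefix sums
\[
P(k,x)=f(B_{k,1})+\cdots+f(B_{k,x}),\qquad P(k,0)=0.
\]

Consider $I=[i,j]$ with $i<j$, and for a position $k$ write $x=b(k,i)$ and
$y=b(k,j)$. The $k$-runs of $I$ are the intersections of $I$ with
$B_{k,x},\ldots,B_{k,y}$. So $k\in\com(I)$ exactly if $x=y$, and otherwise the
$y-x+1$ runs are
\begin{equation}
I\cap B_{k,x},\quad B_{k,x+1},\ \ldots,\ B_{k,y-1},\quad I\cap B_{k,y}.
\label{eq:runs}
\end{equation}
Substituting this list into~(\ref{eq:rec}) gives
\begin{equation}
\begin{split}
f(I)=\min_{k\notin\com(I)}\Bigl(&f(I\cap B_{k,x})+f(I\cap B_{k,y})\\
&+P(k,y-1)-P(k,x)-(y-x)\,c(I)\Bigr).
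\end{split}
\label{eq:main}
\end{equation}
For $I=[2,5]$ in Figure~\ref{fig:ex}, for instance, we have $c(I)=1$.
Position~$1$ yields $3+3+8-4-2=8$, and position~$2$ yields $4+4+6-6-1=7$, the
size of the FA shown.

\begin{algorithm}[ht]
\caption{Computing $f$ and $k^*$}\label{alg:ofa}
\For{$j\gets 1$ \KwTo $n$}{
  $f([j,j])\gets m$\;
  \For{$i\gets j-1$ \textnormal{\textbf{downto}} $1$}{
    compute $f([i,j])$ and $k^*([i,j])$ from~(\ref{eq:main})\;
  }
  \ForEach{\textnormal{block $B_{k,y}$ that ends at $j$}}{
    $P(k,y)\gets P(k,y-1)+f(B_{k,y})$\;
  }
}
\end{algorithm}

Algorithm~\ref{alg:ofa} evaluates~(\ref{eq:main}) for all intervals. Every
value is available when it is needed: all runs in~(\ref{eq:runs}) except the
last end before~$j$, as do the blocks summed in $P(k,y-1)$ and $P(k,x)$, and
the last run ends at $j$ and starts after~$i$. For each interval, counting the
positions with $x=y$ gives $c(I)$, and then each term of the minimum takes
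constant time. So the algorithm spends $O(m)$ time on each of $O(n^2)$
intervals and $O(nm)$ time on~$P$. It uses $O(n^2)$ space for $f$ and $k^*$,
and $O(nm)$ space for the blocks, $b$ and~$P$.

Finally, we output $\build([1,n],\emptyset)$, which is optimal by the proof of
Lemma~\ref{lem:rec}. Its recursion tree has $n$ leaves and no node with exactly
one child, so there are fewer than $2n$ calls. Each call takes $O(m)$ time plus
constant time per run in~(\ref{eq:runs}), that is, per child call. The
construction therefore takes $O(nm)$ time and space. This proves the theorem of
Erlebach and Papadopoulos.

\begin{theorem}[{\cite[Theorem~1]{ep}}]
\label{thm:main}
For $n$ strings of length~$m$, time $O(n^2m)$ and space $O(nm+n^2)$ suffice to
solve the OFA problem.
\end{theorem}

\subsection{Restriction to suffixes of blocks}
\label{sec:suffix}
A \emph{suffix} of $[i,j]$ is an interval $[i',j]$ with $i\le i'\le j$. Call an
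interval \emph{relevant} if it is a suffix of a block or of $[1,n]$. Every run
of a relevant interval $I$ is relevant: in~(\ref{eq:runs}), the last run is a
suffix of~$I$, and each other run is a suffix of its block. As $[1,n]$ and all
blocks are relevant, Algorithm~\ref{alg:ofa} and the construction of the FA
need only the relevant intervals. An interval has as many suffixes as elements,
and the $k$-blocks partition $[1,n]$ for each~$k$. So the number of relevant
intervals is at most $n(m+1)$, and of course at most~$n^2$.

Let $s(n)=1$, and for $j<n$ let $s(j)$ be the first element of the longest
block that ends at~$j$. Such a block exists because $S_j\neq S_{j+1}$, and it
can be found in $O(m)$ time. The relevant intervals are the $[i,j]$ with
$s(j)\le i\le j$. We therefore let the loop over $i$ run down to $s(j)$ instead
of~$1$, and we store the values of $f$ and $k^*$ for right endpoint $j$ in an
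array of length $j-s(j)+1$. Each relevant interval costs $O(m)$ time and
constant space, and everything else costs $O(nm)$, which gives the following
bounds.

\begin{theorem}
\label{thm:fast}
For $n$ strings of length~$m$, time $O(nm\min\{n,m\})$ and space $O(nm)$
suffice to solve the OFA problem.
\end{theorem}

\subsection{Extension to the weighted OFA problem}
\label{sec:weighted}
In the weighted problem~\cite{dawson,ep}, a node that tests $k$ costs
$\cchoice(k)\ge0$ if it has at least two children, and an edge from a node that
tests $k$ to a child costs $\cunify(k,a)\ge0$ if it carries the character~$a$.
We assume that each cost can be looked up in constant time. The total cost is
to be minimized.

For $A\subseteq\com(I)$ let $w(I,A)=\sum_{h\in A}\cunify(h,S_i[h])$, which is
the same for all $i\in I$. Redefine $c(I)=w(I,\com(I))$, put $f(I)=c(I)$ for
$|I|=1$, and add $\cchoice(k)$ to the term for $k$ in the minima
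in~(\ref{eq:rec}) and~(\ref{eq:main}).

Lemma~\ref{lem:rec} then holds with cost in place of size. For the lower bound,
let $d$ be the cost of the path above~$v$, so that $d\le c(I)$ by
non-negativity. Since $v$ has only one child in each $T_J$, the cost of $T$ is
at least $\cchoice(k)+d+\sum_J(f(J)-d)\ge f(I)$. For the upper bound,
$\build(I,A)$ costs $f(I)-w(I,A)$ by induction: its initial path costs
$c(I)-w(I,A)$, and if $|I|\ge2$, the branching node adds $\cchoice(k)$ and each
run $J$ adds $u+(f(J)-c(I)-u)$, where $u$ is the cost of the edge to its
subtree. As $c(I)$ can still be computed in $O(m)$ time, the bounds of
Theorems~\ref{thm:main} and~\ref{thm:fast} carry over to the weighted problem.

\section{Conclusions}
\label{sec:conc}
The inner runs of an interval are blocks of the input. This fact turns the
recurrence of Dawson et al.\ into a formula with constant work per position,
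which proves the theorem of Erlebach and Papadopoulos. It also confines the
computation to $O(nm)$ intervals, giving $O(nm\min\{n,m\})$ time and $O(nm)$
space, with or without weights. We do not know whether the time can be reduced
to $O(nm)$ as well.

\end{document}
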